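\documentclass[journal]{IEEEtran}

\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secex}[secthm]{Example}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secasm}[secthm]{Assumption}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\red{\hfill $\lhd$}

\begin{document}
\title{Differential Passivity Based Control with Complete Metrics: A Linear Test for Global Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller designed from differential passivity acts on the variational system, and in general it does not integrate to a controller for the original system. We overcome this obstacle for smooth input-affine systems whose differential storage function is a complete Riemannian metric. First, we show that these systems are generalized incrementally passive, with half the squared distance as a locally Lipschitz storage function. Second, we consider a bounded reference whose input stays away from the input constraints. It can be tracked globally and locally exponentially, by a reset controller with arbitrarily small input corrections, if and only if the linearization along this one reference is stabilizable. Third, for real analytic systems and metrics on $\bR^n$ and for constant or smooth periodic references, the same linear test is equivalent to the existence of a smooth, proper storage function for shifted passivity for which damping injection is globally asymptotically and locally exponentially stabilizing. On a manifold, the only further condition for this is contractibility. No integrability, strict contraction, curvature, or nonlinear detectability assumption is made.
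\end{abstract}

\section{Introduction}
Passivity based control (PBC) gives a global result when two ingredients are available: a proper storage function centered at the desired motion, and detectability of the passive output~\cite{JQ:78,BIW:91}. Both are global nonlinear conditions, and both have to be established again when the desired motion changes. Differential passivity~\cite{Schaft:13,FSS:13} is a pointwise condition that refers to no particular motion, so one may hope that it supplies these ingredients. However, its ports belong to the variational system. The damping law $\delta u=-k\,\delta y$ prescribes the differential of a feedback, and usually no feedback has this differential.

Kawano, Kosaraju, and Scherpen~\cite{KKS:21} single out the passage from the variational system to the original one as the main difficulty in using differential passivity. They introduce Krasovskii passivity, derive shifted passivity from it, and obtain controllers that stabilize an equilibrium locally, provided that the resulting storage function is positive definite and a nonlinear detectability condition holds. They also deduce generalized incremental passivity when the metric is constant. This leaves open which motions of a differentially passive system can be stabilized globally, and how.

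Several partial answers are known. Control contraction metrics~\cite{MS:17} give global tracking by integrating a differential feedback along geodesics; see also~\cite{YWM:20}. They require strict contraction, at every state, in all directions orthogonal to the input vector fields. This fails for the storage function of an underactuated lossless system. The explicit design in~\cite{GATA:22} also assumes integrability and Killing input vector fields. The relation between differential and incremental passivity is studied in~\cite{KB:24}, and virtual systems are used for mechanical models in~\cite{RDS:18}. Without strict contraction, global designs exist for power converters and bilinear systems with a constant metric~\cite{SV:92,CPB:15}. For bilinear Schr\"odinger equations, convergence of a Lyapunov design is tied to controllability of the linearization in~\cite{MRT:05}.

In this paper, we show that for a complete metric the global problem reduces to a linear one. The contributions are as follows:
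\begin{itemize}
\item differential passivity is equivalent to generalized incremental passivity with respect to half the squared distance (Theorem~\ref{thm:IP});
\item a bounded reference, with input away from the constraints, can be tracked globally and locally exponentially if and only if the linearization along it is stabilizable. The controller runs the damped variational system and resets its state periodically (Theorem~\ref{thm:track});
\item under the same test, a static PBC converges up to the injectivity radius, and thus globally for constant metrics (Theorem~\ref{thm:static});
\item for analytic data and a constant or smooth periodic reference, the test forces the undamped motions to fill a homogeneous space (Theorem~\ref{thm:core});
\item in that setting, a \emph{smooth}, globally asymptotically and locally exponentially stabilizing PBC exists if and only if the test holds and the state space is contractible (Theorem~\ref{thm:smooth}). On $\bR^n$, one rank test at an equilibrium thus decides a global nonlinear stabilization problem.
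\end{itemize}

Two ideas come from systems without inputs. A locally asymptotically stable equilibrium of a nonexpansive flow is globally so, as one sees by following a point on the segment joining it to the state~\cite{JCB:22}. Our closed loop need not be nonexpansive, and we apply this argument to the plant instead. Also, a nonexpansive flow acts isometrically on its limit sets~\cite{DS:73,DS:24}. The new step is that the inputs act by infinitesimal isometries on the union of these sets. This is what carries a rank condition from one point to all points.

Section~\ref{sec:PP} derives incremental and shifted passivity from differential passivity. Section~\ref{sec:PBC} presents the controllers. Section~\ref{sec:Ex} gives examples, and Section~\ref{sec:con} concludes.

{\it Notation:}
Smooth means $C^\infty$. The state space $X$ is a connected manifold without boundary, with a smooth Riemannian metric $\ip{\cdot}{\cdot}$, norm $|\cdot|$, distance $d$, Levi-Civita connection $\nabla$, and exponential map $\exp$. We write
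\begin{align*}
\Log_{x'}x:=\{v\in T_{x'}X:\exp_{x'}v=x,\ |v|=d(x,x')\}.
\end{align*}
For a complete metric, this set is nonempty. If $x$ is outside the cut locus of $x'$, it has one element $\log_{x'}x$, which is smooth in $(x,x')$. On $X=\bR^n$, one has $\ip{v}{w}=v^\top M(x)w$. This metric is complete if, for instance, $M(x)\succeq cI$ with $c>0$, and $\log_{x'}x=x-x'$ if $M$ is constant. A vector field $Y$ is Killing if $\ip{\nabla_vY}{v}=0$ for all $v$. A map is nonexpansive if it does not increase distances. We refer to~\cite{KN:63} for standard Riemannian geometry.

\section{Analysis of Passivity Properties}\label{sec:PP}
\subsection{Preliminaries}
Let $g_0,\dots,g_m$ be smooth vector fields on $X$, and consider
\begin{align}\label{eq:sys}
\dot x=f(x,u):=g_0(x)+g(x)u,\quad g(x)u:=\sum_{i=1}^m g_i(x)u_i.
\end{align}
Fix an open convex set $U\subset\bR^m$. An input is \emph{admissible} if it is measurable, locally bounded, and $U$-valued. In covariant form, the variational system is
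\begin{align}\label{eq:vsys}
\frac{D\delta x}{dt}=\nabla_{\delta x}f(x,u)+g(x)\delta u,\quad \delta y=g(x)^\dagger\delta x,
\end{align}
where $g(x)^\dagger v:=(\ip{g_i(x)}{v})_{i=1}^m$. On $\bR^n$, $g^\dagger=g^\top M$.

\begin{secdefn}
The system~\eqref{eq:sys} is \emph{differentially passive on $U$} if $S_D=|\delta x|^2/2$ satisfies $\dot S_D\le\delta u^\top\delta y$ whenever $u\in U$. Equivalently,
\begin{align}\label{eq:DP}
\ip{\nabla_vf(x,u)}{v}\le0
\end{align}
for all $x\in X$, $v\in T_xX$, and $u\in U$.\red
\end{secdefn}

For $U=\bR^m$, this is the notion used in~\cite{Schaft:13,KKS:21}, with a positive definite quadratic storage function. In that case \eqref{eq:DP} forces $g_1,\dots,g_m$ to be Killing. For bounded $U$ it does not. We never assume that $\delta y$ is the differential of a function.

\begin{secasm}\label{asm:DP}
The metric is complete, and the system~\eqref{eq:sys} is differentially passive on $U$.\red
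\end{secasm}

\begin{secasm}\label{asm:ref}
The reference $(x^*(t),u^*(t))$, $t\ge0$, solves~\eqref{eq:sys}, $u^*$ is measurable, and the reference stays in a compact subset of $X\times U$.\red
\end{secasm}

We identify vectors along $x^*$ with their coordinates in a parallel orthonormal frame. Along the reference, \eqref{eq:vsys} becomes
\begin{align}\label{eq:lin}
\dot\xi=A(t)\xi+B(t)w,\quad \delta y=B(t)^\top\xi,
\end{align}
where $A$ and $B$ are bounded and $A+A^\top\preceq0$. We call \eqref{eq:lin} the \emph{linearization}. Gronwall's inequality in normal coordinates centered at $x^*(t)$ gives the usual approximation property. For each $T>0$, there are $C,a_0>0$, independent of $t_0$, such that if $a:=|\xi(t_0)|+\|w\|_{L^2(t_0,t_0+T)}\le a_0$, then the solution $z$ of~\eqref{eq:sys} with $z(t_0)=\exp_{x^*(t_0)}\xi(t_0)$ and input $u^*+w$ satisfies
\begin{align}\label{eq:approx}
|\log_{x^*(t)}z(t)-\xi(t)|\le Ca^2,\quad t\in[t_0,t_0+T].
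\end{align}

\begin{secdefn}\label{def:stab}
The linearization is \emph{stabilizable} if there are $T,c>0$ such that, for all $t_0\ge0$ and $\xi(t_0)$, some input with $\|w\|_{L^2(t_0,t_0+T)}\le c|\xi(t_0)|$ yields $|\xi(t_0+T)|\le|\xi(t_0)|/2$.\red
\end{secdefn}

At an equilibrium, this is ordinary stabilizability of $(A,B)$. Throughout, exponential stability is uniform in the initial time. We need the following form of a classical linear fact.

\begin{seclem}\label{lem:lin}
Let $P(t)$ be symmetric, Lipschitz, bounded, and uniformly positive definite, with $Q:=-(\dot P+PA+A^\top P)\succeq0$, and let $k>0$. Then \eqref{eq:lin} is stabilizable if and only if $w=-kB^\top P\xi$ makes it exponentially stable.
\end{seclem}
\begin{IEEEproof}
Exponential stability clearly implies stabilizability. Conversely, let $\xi$ be a closed-loop solution with $\xi^\top P\xi=1$ at $t_0$, and put $\eta=B^\top P\xi$. By iterating Definition~\ref{def:stab}, we find $T$ and a solution $(\zeta,w)$ of~\eqref{eq:lin} with $\zeta(t_0)=\xi(t_0)$ and $\zeta^\top P\zeta\le1/4$ at $t_0+T$. Here $T$ and the $L^2$ bounds on $\zeta$ and $w$ do not depend on $t_0$ or $\xi(t_0)$. The decrease of $\xi^\top P\xi$ over this interval is
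\begin{align*}
\Delta=\int_{t_0}^{t_0+T}(\xi^\top Q\xi+2k|\eta|^2)\,dt.
\end{align*}
Moreover,
\begin{align*}
\frac{d}{dt}\xi^\top P\zeta=-\xi^\top Q\zeta-k\eta^\top B^\top P\zeta+\eta^\top w.
\end{align*}
The product $\xi^\top P\zeta$ falls from $1$ to at most $1/2$. The Cauchy--Schwarz inequality thus gives $1/2\le C_1\sqrt\Delta$ with a uniform constant $C_1$. Hence $\xi^\top P\xi$ loses a fixed fraction of its value on every interval of length $T$.
\end{IEEEproof}

\subsection{Differential Passivity and Incremental Passivity}
The following theorem extends the constant metric result of~\cite{KKS:21}. Its proof is the first variation argument of contraction theory~\cite{SB:14,MS:17}. The important feature is the output, in which $g$ is evaluated at one endpoint only.

\begin{secthm}\label{thm:IP}
Let the metric be complete. The system~\eqref{eq:sys} is differentially passive on $U$ if and only if any two solutions $(x,u)$ and $(x',u')$ with admissible inputs satisfy
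\begin{align}\label{eq:IP}
\frac{d}{dt}\frac{d(x,x')^2}{2}\le(u-u')^\top g(x')^\dagger v
\end{align}
for almost all $t$ and all $v\in\Log_{x'(t)}x(t)$. In this case, for each admissible input, solutions exist for all forward time and the flow maps are nonexpansive.
\end{secthm}
\begin{IEEEproof}
Assume~\eqref{eq:DP}, and let $\gamma(s)=\exp_{x'}(sv)$, $s\in[0,1]$. Vary $\gamma$ smoothly with its endpoints. The energy of the varied curve is a smooth upper bound for $d^2/2$ that is attained at $(x,x')$. At almost every $t$, the first variation formula therefore gives
\begin{align}\label{eq:first}
\frac{d}{dt}\frac{d(x,x')^2}{2}=\ip{\gamma'(1)}{\dot x}-\ip{v}{\dot x'}.
\end{align}
By~\eqref{eq:DP}, $s\mapsto\ip{\gamma'(s)}{f(\gamma(s),u)}$ is nonincreasing. Hence \eqref{eq:first} is at most $\ip{v}{f(x',u)-\dot x'}$, which proves~\eqref{eq:IP}.

The same bound, with a fixed point of $X$ in place of $x'(t)$, shows that $d(x,x')$ grows at rate at most $|f(x',u)|$. Completeness then excludes finite escape. Taking $u=u'$ in~\eqref{eq:IP} gives nonexpansiveness. Conversely, \eqref{eq:IP} with constant $u=u'$ shows that the flow of $f(\cdot,u)$ does not lengthen tangent vectors, which is~\eqref{eq:DP}.
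\end{IEEEproof}

\begin{secrem}
Inequality~\eqref{eq:IP} is the generalized incremental passivity of~\cite{KKS:21} with $h_I(x,x')=g(x')^\dagger\log_{x'}x$, except that on the cut locus the storage function is only locally Lipschitz and the output may be multivalued. If $U=\bR^m$, then $\ip{g_i(\gamma(s))}{\gamma'(s)}$ is constant in $s$. Thus $h_I$ equals the path integral of~\cite{KKS:21}, taken along the geodesic.\red
\end{secrem}

When no incremental energy is lost, the nonlinear error obeys the variational system exactly.

\begin{seclem}\label{lem:rigid}
Under Assumption~\ref{asm:DP}, let $x$ and $x'$ be solutions on $[0,T]$ with the same admissible input and with constant distance. Let $\delta x$ solve~\eqref{eq:vsys} along $x'$, with $\delta u=0$ and $\delta x(0)\in\Log_{x'(0)}x(0)$. Then $\delta x(t)\in\Log_{x'(t)}x(t)$ on $[0,T]$.
\end{seclem}
\begin{IEEEproof}
The flow maps $s\mapsto\exp_{x'(0)}(s\,\delta x(0))$, $s\in[0,1]$, to a curve from $x'(t)$ to $x(t)$ with initial velocity $\delta x(t)$. Its speed is at most $|\delta x(0)|=d(x(t),x'(t))$. It is therefore a minimizing geodesic of constant speed.
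\end{IEEEproof}

\subsection{Structure of the Undamped Motions}
Even on $\bR^n$, the squared distance need not be differentiable; see Example~\ref{ex:H}. To find a smooth storage function, we first determine the motions that the natural damping does not remove.

\begin{secasm}\label{asm:an}
The manifold, the metric, and $g_0,\dots,g_m$ are real analytic. The reference is smooth and $\tau$-periodic for some $\tau>0$. Constant references are included.\red
\end{secasm}

Let $\Phi_t$ be the flow map from time $0$ to time $t\ge0$ under the input $u^*$. Put $\varphi:=\Phi_\tau$ and $o:=x^*(0)$. Each $\Phi_t$ is analytic and nonexpansive, $\varphi(o)=o$, and $\Phi_{t+\tau}=\Phi_t\circ\varphi$.

We use two classical results on Lie groups.
\begin{itemize}
\item[(L1)] The isometries of a complete connected Riemannian manifold form a Lie group. Its isotropy subgroups are compact, and its Lie algebra is identified with the space of Killing fields~\cite[Vol.~I, Ch.~VI]{KN:63}.
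\item[(L2)] Let $G$ be a Lie group with finitely many components. Every compact subgroup lies in a maximal compact subgroup $L$. There are $\operatorname{Ad}(L)$-invariant subspaces $\mathfrak m_1,\dots,\mathfrak m_s$ of the Lie algebra such that $(Z_1,\dots,Z_s,l)\mapsto e^{Z_1}\cdots e^{Z_s}l$ is a diffeomorphism from $\mathfrak m_1\times\dots\times\mathfrak m_s\times L$ onto $G$. This is the Cartan--Iwasawa--Malcev theorem~\cite[Ch.~XV, Theorem~3.1]{Hochschild:65}.
\end{itemize}

\begin{secthm}\label{thm:core}
Under Assumptions~\ref{asm:DP}, \ref{asm:ref}, and~\ref{asm:an}, there is a connected, complete, totally geodesic embedded submanifold $N\ni o$, closed in $X$, with the following properties, where $N_t:=\Phi_t(N)$.
\begin{itemize}
\item[(a)] There is a nonexpansive retraction $r:X\to N$. Each $\Phi_t$ preserves distances on $N$, and $\varphi(N)=N$. Along every solution with input $u^*$, $d(x(t),N_t)$ is nonincreasing and tends to zero.
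\item[(b)] For $i=1,\dots,m$ and $t\ge0$, the vector field $Y_{i,t}$ on $N$ defined by
\begin{align}\label{eq:Y}
\ip{Y_{i,t}(p)}{v}=\ip{g_i(\Phi_t(p))}{D\Phi_t\,v},\quad v\in T_pN,
\end{align}
is a Killing field of $N$.
\item[(c)] If the linearization is stabilizable, then the vectors $Y_{i,t}(o)$ span $T_oN$, and the isometry group $G$ of $N$ acts transitively.
\item[(d)] If, in addition, $X$ is contractible, then there is a smooth proper function $V_0:N\to[0,\infty)$ that is invariant under the isotropy group $H\subset G$ of $o$. Its only critical point is $o$, which is a nondegenerate minimum with $V_0(o)=0$.
\end{itemize}
\end{secthm}
\begin{IEEEproof}
(a) The iterates of $\varphi$ are nonexpansive and fix $o$, and closed balls are compact. By the Arzel\`a--Ascoli theorem, there are integers $m_l,n_l\to\infty$ such that, locally uniformly, $\varphi^{m_l}$ and $\varphi^{m_l+n_l}$ converge to the same map $\psi$, and $\varphi^{n_l}$ converges to a map $r$. Then $r\circ\psi=\psi$. Define
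\begin{align*}
N:=\{p\in X:r(p)=p\}.
\end{align*}
This set is closed and contains $\psi(X)$. Since $r$ commutes with $\varphi$, we have $\varphi(N)\subset N$. Thus $d(\varphi^n(x),N)$ is nonincreasing, and it tends to zero because $\psi(x)\in N$. In particular $r(X)\subset N$, so $r$ is a nonexpansive retraction and $N$ is connected.

For $p,q\in N$, the nonincreasing function $d(\Phi_t(p),\Phi_t(q))$ tends to $d(p,q)$ along $t=n_l\tau$. It is therefore constant. A distance preserving map of a compact metric space into itself is onto. Applying this to the intersections of $N$ with closed balls centered at $o$ gives $\varphi(N)=N$. Hence $N_t$ is $\tau$-periodic, and the last claim of (a) follows from nonexpansiveness.

Next, we show that $N$ is a submanifold. Fix $p\in N$ and a small strongly convex ball $O$ of $X$ centered at $p$. Let $q,q'\in N\cap O$, and let $\gamma:\bR\to X$ be the geodesic whose restriction to $[0,1]$ is the unique minimizing geodesic from $q$ to $q'$. The curve $r\circ\gamma$ has the same endpoints and no greater speed. Thus $r\circ\gamma=\gamma$ on $[0,1]$, that is, $\gamma([0,1])\subset N$. It follows that $\varphi^n\circ\gamma$ is a minimizing geodesic on $[0,1]$. This curve is analytic on $\bR$, so it is a geodesic on all of $\bR$. Along $n=n_l$, its values at $0$ and $1$ converge to $q$ and $q'$, and hence its initial velocity converges to $\gamma'(0)$. Consequently $r\circ\gamma=\gamma$ on $\bR$, and $\gamma(\bR)\subset N$.

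The set $E_p:=\{v\in T_pX:\exp_p(\bR v)\subset N\}$ is closed and invariant under scalar multiplication. By the preceding paragraph, a point $q\in O$ is in $N$ if and only if $\log_pq\in E_p$. For $v,w\in E_p$ and small $s$, the midpoint of $\exp_p(sv)$ and $\exp_p(sw)$ is in $N$. Its logarithm at $p$, divided by $s$, tends to $(v+w)/2$ as $s\to0$. Hence $E_p$ is a linear subspace, and $N$ is a complete, totally geodesic embedded submanifold. Because of $r$, its intrinsic distance equals $d$.

(b) Since $\Phi_t$ preserves distances on $N$, it is an isometry onto $N_t$, and $N_t$ is totally geodesic. Let $v$ be tangent to $N$, and let $w=D\Phi_t\,v$. As $|w|$ is constant in $t$, we have $\ip{\nabla_wf(\cdot,u^*(t))}{w}=0$. The affine function $u\mapsto\ip{\nabla_wf(\cdot,u)}{w}$ is thus nonpositive on $U$ and zero at an interior point. It vanishes identically, and so
\begin{align*}
\ip{\nabla_wg_i}{w}=0\quad\text{for all }w\in TN_t.
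\end{align*}
The normal part of $g_i$ contributes nothing to this expression, because the second fundamental form of $N_t$ is zero. Hence the tangential part of $g_i$ is Killing on $N_t$. Its pullback by $\Phi_t$ is $Y_{i,t}$.

(c) Let $v\in T_oN$ be orthogonal to every $Y_{i,t}(o)$. Then $\xi(t)=D\Phi_t\,v$ satisfies $\dot\xi=A\xi$ and $B^\top\xi=0$, and it has constant norm. Lemma~\ref{lem:lin} with $P=I$ gives $v=0$. So the $Y_{i,t}(o)$ span $T_oN$, and by (L1) the orbit $Go$ contains a ball of $N$ about $o$. It then contains a ball of the same radius about each of its points. It is thus open and closed, and equals $N$.

(d) The space $N=G/H$ is connected and $H$ is compact, so $G$ has finitely many components. Choose $L\supset H$ as in (L2), and put $\mathfrak m=\mathfrak m_1\times\dots\times\mathfrak m_s$. Then $N$ is diffeomorphic to $\mathfrak m\times L/H$. Being a retract of $X$, $N$ is contractible, and hence so is $L/H$. A contractible compact manifold without boundary is a point. Therefore $L=H$, and
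\begin{align*}
(Z_1,\dots,Z_s)\mapsto e^{Z_1}\cdots e^{Z_s}o
\end{align*}
is a diffeomorphism from $\mathfrak m$ onto $N$. It carries the linear action $\operatorname{Ad}(H)$ to the action of $H$ on $N$. Take for $V_0$ the square of an $\operatorname{Ad}(H)$-invariant Euclidean norm in these coordinates.
\end{IEEEproof}

\subsection{Differential Passivity and Shifted Passivity}
We now extend $V_0$ to the whole state space. The result supplies both ingredients of PBC mentioned in the introduction.

\begin{secthm}\label{thm:SP}
Suppose that Assumptions~\ref{asm:DP}, \ref{asm:ref}, and~\ref{asm:an} hold, that $X$ is contractible, and that the linearization is stabilizable. Then there is a smooth function $S(t,x)\ge0$, $\tau$-periodic in $t$ and independent of $t$ if the reference is constant, with the following properties.
\begin{itemize}
\item[(a)] $S(t,x)=0$ if and only if $x=x^*(t)$, and the Hessian in $x$ is positive definite there. Also, $S(t,x)\to\infty$ as $d(x,x^*(t))\to\infty$, uniformly in $t$.
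\item[(b)] With $h:=(\frac{\partial S}{\partial x}g)^\top$ and a smooth function $Q(t,x)\ge0$,
\begin{align}\label{eq:SP}
\frac{\partial S}{\partial t}+\frac{\partial S}{\partial x}f(x,u)=-Q+(u-u^*)^\top h
\end{align}
for all $t$, $x$, and $u\in\bR^m$.
\item[(c)] The reference is the only solution with input $u^*$ along which $Q$ and $h$ vanish on an interval $[t_0,\infty)$.
\end{itemize}
\end{secthm}
\begin{IEEEproof}
We work on $\cX:=(\bR/\tau\mathbb Z)\times X$, with the vector field $Z:=\partial/\partial t+f(x,u^*(t))$ and the closed set $\cN:=\{(t,x):x\in N_t\}$.

\emph{Step 1: Extension from $N$.}
Choose a smooth bijection $\theta:[0,\infty)\to[0,1)$ with $\theta'>0$ such that the gradient and Hessian of $V_1:=\theta\circ V_0$ are bounded on $N$, say by $C$. Since $V_0$ is proper, it suffices to take for $\theta'$ a locally finite sum of bump functions with small enough coefficients, and to normalize. For $\Lambda>0$ and $t\ge0$, define the Moreau envelope
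\begin{align}\label{eq:moreau}
V_2(t,x):=\min_{p\in N}\Big\{V_1(p)+\frac\Lambda2d(x,\Phi_t(p))^2\Big\}.
\end{align}
This function is locally Lipschitz. It is $\tau$-periodic because $\varphi|_N\in H$, and it is nonincreasing along $Z$ because the flow is nonexpansive. Its sublevel sets at levels below $1$ are compact. It vanishes on the reference. Since $V_1(p)\ge c\min\{d(p,o)^2,1\}$ for some $c>0$, the triangle inequality gives, for some $c'>0$,
\begin{align}\label{eq:quad}
V_2(t,x)\ge c'\min\{d(x,x^*(t))^2,1\}.
\end{align}
Finally, for $q\in N$, the value $\bar V(q):=V_2(t,\Phi_t(q))$ does not depend on $t$. The function $\bar V$ is $H$-invariant, and $\bar V\le V_1<1$.

\emph{Step 2: Smoothness near $\cN$.}
By homogeneity, there is $\delta>0$, smaller than the injectivity radius of $N$, such that for every $q\in N$ the ball of $N$ with center $q$ and radius $\delta$ is convex, and the Hessian of $d(q,\cdot)^2/2$ is at least $1/2$ on it. Fix $\Lambda>\max\{2C,2C/\delta\}$, and let $x=\Phi_t(q)$. Comparison with $p=q$ shows that each minimizer in~\eqref{eq:moreau} satisfies $d(p,q)\le2C/\Lambda<\delta$. On this ball, the objective has Hessian at least $\Lambda/2-C>0$. Hence the minimizer $p(q)$ is unique and nondegenerate.

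The geodesic of $N$ from $p(q)$ to $q$ remains minimizing slightly beyond $q$, and $\Phi_t$ preserves distances on $N$. Thus $x$ is not in the cut locus of $\Phi_t(p(q))$ in $X$, and the objective is smooth in $(t,x,p)$ near the point considered. For nearby $(t,x)$, all minimizers are close to $p(q)$, by compactness. The implicit function theorem shows that $V_2$ is smooth on a neighborhood of $\cN$.

At $x=\Phi_t(q)$, the gradient of $V_2$ in $x$ is $-\Lambda\log_x\Phi_t(p(q))$, which is tangent to $N_t$. By~\eqref{eq:Y},
\begin{align}\label{eq:out}
\Big(\frac{\partial V_2}{\partial x}g_i\Big)(t,\Phi_t(q))=d\bar V(q)\,Y_{i,t}(q).
\end{align}
Moreover, $d\bar V(q)=0$ implies $p(q)=q$, and first order optimality then gives $dV_1(q)=0$. So $o$ is the only critical point of $\bar V$.

\emph{Step 3: Properness.}
Choose a smooth, positive, increasing, unbounded function $\beta$ with $\beta(d(q,o))>\bar V(q)/(1-\bar V(q))$ on $N$. Set
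\begin{align*}
V_3(t,x):=\min\Big\{\frac{V_2(t,x)}{1-V_2(t,x)},\ \beta(d(x,x^*(t)))\Big\},
\end{align*}
where the first entry is $+\infty$ if $V_2\ge1$. Then $V_3$ is locally Lipschitz, proper, positive off the reference, and nonincreasing along $Z$. Near $\cN$, it equals the smooth function $V_2/(1-V_2)$.

\emph{Step 4: Smoothing away from $\cN$.}
Let $b_1,b_2,\dots$ be smooth nonnegative functions with compact supports in $\cX\setminus\cN$, such that each point of this set has some $b_j>0$. Let $W_j$ be the integral of $b_j$ along the forward orbit of $Z$. By Theorem~\ref{thm:core}(a), orbits leave the support of $b_j$ for good after a locally bounded time. Hence $W_j$ is smooth and nonnegative, it vanishes on $\cN$, and $ZW_j=-b_j$. For sufficiently small $c_j>0$, the series $W:=\sum_jc_jW_j$ converges with all derivatives on compact sets. Then $W\ge0$, $W$ and $dW$ vanish on $\cN$, and $ZW<0$ off $\cN$.

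Let $\chi:\cX\to[0,1]$ be smooth, equal to $1$ near $\cN$, and supported in an open set on which $V_3$ is smooth. Choose a continuous function $\mu>0$ on $\cX\setminus\cN$ with
\begin{align*}
\mu\le V_3/2,\qquad(1+|Z\chi|)\mu<-ZW.
\end{align*}
A locally Lipschitz function that is nonincreasing along a smooth vector field can be approximated, within any positive continuous tolerance, by a smooth function whose derivative along the field is below that tolerance. This follows by mollification in charts and a partition of unity; see~\cite{Wilson:69} and~\cite[Theorem~B.1]{LSW:96}. We thus obtain a smooth $\tilde V$ on $\cX\setminus\cN$ with $|\tilde V-V_3|\le\mu$ and $Z\tilde V\le\mu$. Define
\begin{align*}
S:=\chi V_3+(1-\chi)\tilde V+W.
\end{align*}
This function is smooth, it vanishes on the reference, and $S\ge V_3/2$. With~\eqref{eq:quad}, this proves (a). On $\cN$ we have $ZS=0$, and off $\cN$ we have
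\begin{align*}
ZS\le(1+|Z\chi|)\mu+ZW<0.
\end{align*}
Thus (b) holds with $Q:=-ZS$, and $Q$ vanishes exactly on $\cN$.

\emph{Step 5: Detectability.}
Consider a solution as in (c). By periodicity and uniqueness of solutions, we may take $t_0=0$. Since $Q=0$, the solution is $\Phi_t(q)$ for some $q\in N$. Since $h=0$, \eqref{eq:out} gives $d\bar V(q)Y_{i,t}(q)=0$ for all $i$ and $t\ge0$.

Let $Y$ be any Killing field of $N$. By Theorem~\ref{thm:core}(c), $Y$ is a linear combination of the $Y_{i,t}$ plus a Killing field that vanishes at $o$. The flow of the latter lies in $H$ and so preserves $\bar V$. Therefore $d\bar V(q)Y(q)=0$. As $G$ is transitive, the vectors $Y(q)$ fill $T_qN$. Hence $d\bar V(q)=0$, and $q=o$. This proves (c).

Finally, let the reference be constant. Then each $\Phi_t$ commutes with $r$, and the argument used for $\varphi$ gives $\Phi_t|_N\in H$. So $N_t=N$, and $V_2$ and $V_3$ do not depend on $t$. Carrying out Step~4 on $X$ instead of $\cX$ makes $S$ independent of $t$.
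\end{IEEEproof}

\begin{secrem}
The vectors $Y_{i,t}(q)$ need not span $T_qN$ for $q\ne o$. A rank condition of Jurdjevic--Quinn type~\cite{JQ:78} may thus fail away from the reference. In Step~5, the missing directions are tangent to the orbits of $H$, along which the storage function has been made constant.\red
\end{secrem}

\section{Passivity based Controller Designs}\label{sec:PBC}
\subsection{Differential Passivity based Controllers}
The first controller runs the damped variational system and applies its input to the original system. Given $k,T,\rho>0$ and $t_j:=t_0+jT$, define on $[t_j,t_{j+1})$
\begin{align}\label{eq:reset}
\left\{\begin{array}{l}
u=u^*-kB^\top\xi,\\[1mm]
\dot\xi=(A-kBB^\top)\xi,\\[1mm]
\xi(t_j)=\rho\,v_j/\max\{\rho,|v_j|\},
\end{array}\right.
\end{align}
where $v_j$ is an arbitrary element of $\Log_{x^*(t_j)}x(t_j)$. We write $e(t):=d(x(t),x^*(t))$ for the tracking error.

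\begin{secthm}\label{thm:track}
Under Assumptions~\ref{asm:DP} and~\ref{asm:ref}, the following statements are equivalent.
\begin{itemize}
\item[(a)] The linearization is stabilizable.
\item[(b)] For each $k>0$, there are $T,\bar\rho>0$ with the following property. For all $\rho\in(0,\bar\rho]$, $t_0\ge0$, and $x(t_0)\in X$, the input~\eqref{eq:reset} is admissible, and with $a_j:=\min\{e(t_j),\rho\}$,
\begin{align}\label{eq:decr}
e(t_{j+1})\le e(t_j)-a_j/2.
\end{align}
On $[t_j,t_{j+1})$, one has $e(t)\le e(t_j)+a_j/4$ and $|u-u^*|\le k\|B\|_\infty a_j$.
\item[(c)] There are $c,\lambda,\delta>0$ such that, whenever $t_0\ge0$ and $e(t_0)\le\delta$, some input achieves
\begin{align*}
e(t)+|u(t)-u^*(t)|\le c\,\mathrm e^{-\lambda(t-t_0)}e(t_0),\quad t\ge t_0.
\end{align*}
\end{itemize}
\end{secthm}
\begin{IEEEproof}
Assume (a). By Lemma~\ref{lem:lin} with $P=I$, there is $T$ such that the transition matrix of $A-kBB^\top$ has norm at most $1/4$ on every interval of length $T$. Between resets, $|\xi|$ is nonincreasing, and $|\xi(t_j)|=a_j$. This gives the input bound, and admissibility for small $\bar\rho$.

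Let $z$ be the solution of~\eqref{eq:sys} that starts from $z(t_j)=\exp_{x^*(t_j)}\xi(t_j)$ and receives the same input as $x$. The point $z(t_j)$ lies on a minimizing geodesic from $x^*(t_j)$ to $x(t_j)$. By Theorem~\ref{thm:IP},
\begin{align*}
d(x(t),z(t))\le d(x(t_j),z(t_j))=e(t_j)-a_j.
\end{align*}
For small $\bar\rho$, the estimate~\eqref{eq:approx} gives
\begin{align*}
d(z(t),x^*(t))\le|\xi(t)|+a_j/4,\quad t\in[t_j,t_{j+1}).
\end{align*}
Adding these bounds and using $|\xi(t)|\le a_j$ and $|\xi(t_{j+1}^-)|\le a_j/4$ proves (b).

If (b) holds and $e(t_0)\le\rho$, then the error is at least halved in each period. This gives (c).

Assume (c), and choose $T$ with $c\,\mathrm e^{-\lambda T}\le1/4$. For a small vector $\xi(t_0)$, let $u$ be the input given by (c) for $x(t_0)=\exp_{x^*(t_0)}\xi(t_0)$, and put $w=u-u^*$. Then $\|w\|_{L^2(t_0,t_0+T)}\le c\sqrt T|\xi(t_0)|$. By~\eqref{eq:approx}, $|\xi(t_0+T)|\le|\xi(t_0)|/2$ if $\xi(t_0)$ is small enough. Scaling proves (a).
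\end{IEEEproof}

By~\eqref{eq:decr}, the error reaches $\rho$ within $\lceil2e(t_0)/\rho\rceil$ periods and then decays exponentially. The system $\dot x=u$ shows that a time linear in $e(t_0)$ is the best general order for bounded corrections. The constants depend only on the system and the metric near the reference.

\begin{secrem}
The design is robust, also on the cut locus. Suppose that $x(t_j)$ is measured with error at most $\varepsilon_1$, and that a disturbance of norm at most $\varepsilon_2$ is added to $\dot x$. By~\eqref{eq:first}, over one period the state stays within $\varepsilon_1+T\varepsilon_2$ of the undisturbed solution that starts at the measured point. Hence \eqref{eq:decr} holds with $2\varepsilon_1+T\varepsilon_2$ added to its right-hand side.\red
\end{secrem}

\subsection{Incremental Passivity based Controllers}
Below the injectivity radius, resets are not needed. We call a smooth map $\sigma:\bR^m\to\bR^m$ a \emph{damping function} if $y^\top\sigma(y)>0$ for $y\ne0$ and $D\sigma(0)=kI$ for some $k>0$. An example with arbitrarily small amplitude is $\sigma_i(y)=\varepsilon\tanh(ky_i/\varepsilon)$. Consider
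\begin{align}\label{eq:static}
u=u^*-\sigma(y),\qquad y=g(x^*)^\dagger\log_{x^*}x.
\end{align}
Let $\iota\in(0,\infty]$ be the infimum of the injectivity radius of $X$ over the closure of $\{x^*(t):t\ge0\}$.

\begin{secthm}\label{thm:static}
Suppose that Assumptions~\ref{asm:DP} and~\ref{asm:ref} hold and that the linearization is stabilizable. Let $\sigma$ be a damping function with $u^*(t)-\sigma(y)\in U$ for all $t$ and $y$. Under~\eqref{eq:static}, the reference is locally exponentially stable. For each $R<\iota$, $e(t)\to0$ as $t-t_0\to\infty$, uniformly over $t_0\ge0$ and $e(t_0)\le R$.
\end{secthm}
\begin{IEEEproof}
The linearized closed loop is $\dot\xi=(A-kBB^\top)\xi$, so local exponential stability follows from Lemma~\ref{lem:lin}. By Theorem~\ref{thm:IP},
\begin{align}\label{eq:diss}
\frac{d}{dt}\frac{e^2}{2}\le-y^\top\sigma(y).
\end{align}
Thus the set $\{e\le R\}$ is invariant, and \eqref{eq:static} is well defined on it. Choose $T$ as in the first part of the proof of Theorem~\ref{thm:track}. It suffices to show that, for each $R_1\in(0,R]$, the error decreases by a uniform positive amount in time $T$ whenever it starts in $[R_1,R]$.

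Otherwise, there is a sequence of such solution segments on which the decrease tends to zero. Translate them to $[0,T]$. Their outputs are uniformly bounded, so \eqref{eq:diss} implies that $y$ and $\sigma(y)$ tend to zero in $L^2$. Along a subsequence, the reference inputs converge weak$^*$ to some $\bar u$, which is admissible because $U$ is convex. The states and the reference states converge uniformly to some $\bar x$ and $\bar x^*$. Since $f$ is affine in $u$, both limits solve~\eqref{eq:sys} with input $\bar u$. Their distance is a constant in $[R_1,R]$, and $g(\bar x^*)^\dagger\log_{\bar x^*}\bar x=0$.

By Lemma~\ref{lem:rigid}, $\log_{\bar x^*}\bar x$ solves~\eqref{eq:vsys} along $(\bar x^*,\bar u)$ with $\delta u=-k\,\delta y=0$, and it has constant nonzero norm. On the other hand, \eqref{eq:vsys} is also affine in $u$. The bound $1/4$ on the transition matrix of the damped variational system therefore passes to the limit. This is a contradiction.
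\end{IEEEproof}

For a constant metric on $\bR^n$, and more generally for a simply connected space of nonpositive curvature, $\iota=\infty$ and the conclusion is global.

\subsection{Shifted Passivity based Controllers}
For analytic systems, the only obstacle to a smooth global design that remains after the linear test is the topology of the state space.

\begin{secthm}\label{thm:smooth}
Under Assumptions~\ref{asm:DP}, \ref{asm:ref}, and~\ref{asm:an}, the following statements are equivalent.
\begin{itemize}
\item[(a)] The linearization is stabilizable, and $X$ is contractible.
\item[(b)] There is a smooth storage function $S$ with all the properties in Theorem~\ref{thm:SP} such that, for every damping function $\sigma$, the controller
\begin{align}\label{eq:smooth}
u=u^*-\sigma(h(t,x))
\end{align}
makes the reference globally asymptotically and locally exponentially stable.
\item[(c)] Some smooth $\tau$-periodic feedback $u=\kappa(t,x)$ with $\kappa(t,x^*(t))=u^*(t)$ makes the reference globally asymptotically and locally exponentially stable.
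\end{itemize}
For a constant reference, \eqref{eq:smooth} is time invariant. If also $X=\bR^n$, all three statements are equivalent to stabilizability of the constant pair $(A,B)$.
\end{secthm}
\begin{IEEEproof}
Assume (a), and take $S$ from Theorem~\ref{thm:SP}. In closed loop, $\dot S=-Q-h^\top\sigma(h)\le0$. Since $S$ is proper and positive definite, the reference is stable and all solutions are bounded. By LaSalle's principle on $\cX$, they approach the largest invariant set on which $Q=0$ and $h=0$. On this set $u=u^*$, so by Theorem~\ref{thm:SP}(c) it is the reference.

Let $P(t)$ be the Hessian of $S$ at $x^*(t)$. The function $Q\ge0$ vanishes on the reference, so its Hessian there is positive semidefinite. By~\eqref{eq:SP}, this Hessian is $-(\dot P+PA+A^\top P)$. The linearization of~\eqref{eq:smooth} is $w=-kB^\top P\xi$. Lemma~\ref{lem:lin} gives local exponential stability, and (b) follows.

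Clearly (b) implies (c). If (c) holds, then so does Theorem~\ref{thm:track}(c), and the linearization is stabilizable. The remaining argument is classical; cf.~\cite{BB:00}. Attraction is uniform on compact sets, so the closed-loop flow deforms every continuous map from a sphere to $X$ into a small ball. All homotopy groups of $X$ therefore vanish, and $X$ is contractible by Whitehead's theorem.
\end{IEEEproof}

\begin{secrem}
For a constant reference, the output $h$ can also be used in the dynamic shifted PBC of~\cite{KKS:21},
\begin{align*}
u=u^*-K_5h+K_6v,\qquad K_4\dot v=-K_6h-K_7v,
\end{align*}
with $K_4,K_5,K_7\succ0$ and $K_6\succeq0$. The derivative of $S+v^\top K_4v/2$ is $-Q-h^\top K_5h-v^\top K_7v$. Under the hypotheses of Theorem~\ref{thm:SP}, this controller is thus globally asymptotically stabilizing, although its input need not stay in $U$.\red
\end{secrem}

\section{Examples}\label{sec:Ex}
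At an equilibrium, $A-kBB^\top$ fails to be Hurwitz exactly when $A$ has an eigenvector with a purely imaginary or zero eigenvalue and with $\delta y=0$. This follows from $A+A^\top\preceq0$, and it is a convenient form of the test.

\begin{secex}
Take the DC-Zeta converter of~\cite{KKS:21}, with the resistor replaced by any smooth nondecreasing load characteristic $\ell$:
\begin{align*}
\dot x_1&=u-(1-u)x_2,&\alpha_1\dot x_3&=u(1+x_2)-x_4,\\
\dot x_2&=(1-u)x_1-ux_3,&\alpha_2\dot x_4&=x_3-\ell(x_4).
\end{align*}
This includes a constant current load, for which there is no damping at all. Assumption~\ref{asm:DP} holds with $U=(0,1)$ and $M=\operatorname{diag}\{1,1,\alpha_1,\alpha_2\}$. For a desired voltage $v^*>0$ with $I^*:=\ell(v^*)\ne0$, the equilibrium is $x^*=(v^*I^*,v^*,I^*,v^*)$, $u^*=v^*/(1+v^*)$, and
\begin{align*}
\delta y=(1+v^*)(\delta x_1-I^*\delta x_2+\delta x_3).
\end{align*}
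Consider an eigenvector with an eigenvalue on the imaginary axis. The linearized equations show that the eigenvalue and $\delta x_2$ are nonzero. Normalize $\delta x_2=1$. The first two equations make $\delta x_1$ and $\delta x_3$ imaginary, so $\operatorname{Re}\delta y\ne0$ and the test holds. By Theorem~\ref{thm:static}, \eqref{eq:static} is globally stabilizing with a duty ratio in $(0,1)$. Here it is a saturated law of the type proposed in~\cite{SV:92}, and no analysis of nonlinear invariant sets is needed.\red
\end{secex}

\begin{secex}\label{ex:H}
On $\bR^3$, consider
\begin{align*}
\dot x_1=-x_2+u,\quad\dot x_2=x_1,\quad\dot x_3=(1+x_2/2)u,
\end{align*}
with the complete Heisenberg metric $dx_1^2+dx_2^2+\omega^2$, where $\omega=dx_3+(x_2dx_1-x_1dx_2)/2$. Both vector fields preserve $dx_1^2+dx_2^2$ and $\omega$, so \eqref{eq:DP} holds with equality for $U=\bR$. No constant metric has this property, since $\partial g/\partial x$ is nonzero and nilpotent. The output form $\delta y=dx_1+(1+x_2)\omega$ is not closed, and the metric is not a control contraction metric, as nothing is dissipated. The storage function $|f(x,0)|^2/2$ of~\cite{KKS:21} vanishes on the whole $x_3$-axis. The squared distance from the origin is not differentiable at distant points of this axis, which are reached by a circle of minimizing geodesics.

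Nevertheless, the linearization at the origin is controllable, and Theorem~\ref{thm:smooth} applies. Here $N=X$, so no extension is needed. The function $S=(x_1^2+x_2^2+x_3^2)/2$ is invariant under the isotropy group, and the globally stabilizing controller is $u=-\sigma(x_1+x_3+x_2x_3/2)$.\red
\end{secex}

\begin{secex}
Differential passivity cannot be replaced by Krasovskii passivity. The scalar system $\dot x=(1-x^2)^2(u-x)$ is Krasovskii passive with storage function $(x-u)^2/2$. Nor is it enough to impose~\eqref{eq:DP} at $u=u^*$ only, as $\dot x=(1-x^2)u$ with $u^*=0$ shows. Both systems have a controllable linearization at the origin, but no input moves the states $x=\pm1$.\red
\end{secex}

\section{Conclusion}\label{sec:con}
For systems that are differentially passive with a complete metric, we have shown that global and locally exponential tracking of a bounded reference, with input away from the constraints, is equivalent to stabilizability of its linearization. For analytic data on a contractible state space and a constant or smooth periodic reference, the same test yields a smooth, proper storage function for shifted passivity with a detectable output. That storage function is not given in closed form in general. It remains open whether a smooth global design exists without analyticity, where the undamped set can have a boundary, or without periodicity. Semidefinite metrics are also not covered.

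\end{document}
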